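\documentclass[leqno,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{P}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Fix}{Fix}

\title{Stadium norm and the speed of Douglas--Rachford splitting:\\
exact rates in road design}
\author{Claude}
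\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Koch and Phan design roads by Douglas--Rachford splitting. They measure earthwork either exactly, with the stadium norm, or approximately, with a polyhedral norm. We ask what exactness costs in speed. The polyhedral versions always converge linearly. For the stadium norm and $n\geq4$ stations, we show that the worst possible order of the error of the $k$th road is exactly $k^{-1/2-1/(2^{n-1}-2)}$. A single ramp attains this order for every step size and every starting road. More generally, for a class of problems that arises when stations are equally spaced, we read off the exact order from the stretches on which the optimal road follows the ground. Almost every perturbation of the prices on the segments restores linear convergence.
\end{abstract}

\section{Introduction}

\subsection{The problem and the algorithm}

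Let $X=\RR^n$, where $n\geq3$. A \emph{road} is a vector $x\in X$ that lists the elevations at the \emph{stations} $1,\ldots,n$, located at $t_1<\cdots<t_n$. \emph{Segment} $j$ joins the stations $j$ and $j+1$. We write $x_{[j]}=(x_j,x_{j+1})$ and $\tau_j=(t_{j+1}-t_j)/2$. Let $w\in X$ be the ground profile. Bauschke, Koch and Phan \cite{BKP} showed that the area between road and ground over segment $j$ equals $\tau_jf(x_{[j]}-w_{[j]})$, where
\begin{equation}
f(a,b)=\frac{a^2+b^2+2\max\{0,ab\}}{|a|+|b|},\qquad f(0,0)=0,
\end{equation}
is the \emph{stadium norm}. The total signed area is $S(x)=\scal{\eta}{x-w}$, where $\eta_j=\tau_{j-1}+\tau_j$ and $\tau_0=\tau_n=0$. Given prices $\alpha_j>0$ and $\beta\geq0$, the problem is to
\begin{equation}\label{e:prob}
\boxed{\;\text{minimize}\quad\sum_{j=1}^{n-1}\alpha_j\tau_jf(x_{[j]}-w_{[j]})+\beta|S(x)|
\quad\text{subject to}\quad x\in C_1\cap\cdots\cap C_6.\;}
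\end{equation}
In \cite{BKP} all $\alpha_j$ are equal. The set $C_1$ prescribes $x_j$ for $j$ in a set $J$ of stations. The polyhedra $C_2,\ldots,C_6$ are defined by the linear inequalities that bound slope and curvature (see \cite{BK}). We assume that \eqref{e:prob} is feasible.

Let $f_1$ and $f_2$ be the sums of the area terms with $j$ odd and $j$ even, let $f_3=\beta|S|$, and let $f_4,\ldots,f_9$ be the indicator functions of $C_1,\ldots,C_6$. Fix a step size $\gamma>0$ and a starting road $z\in X$. The Douglas--Rachford algorithm (DR) of \cite{BKP} starts at $\bz^0=(z,\ldots,z)\in X^9$ and iterates\footnote{This is the standard iteration. In the arXiv version of \cite{BKP}, the two vectors in the argument of the proximity operator are printed in interchanged positions.}
\begin{equation}\label{e:DR}
\boxed{\;x^k=\tfrac19\sum_{i=1}^9z_i^k,\qquad
y_i^k=\prox_{\gamma f_i}(2x^k-z_i^k),\qquad
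z_i^{k+1}=z_i^k+y_i^k-x^k.\;}
\end{equation}
The sequence $(\bz^k)$ has a limit $\bz^*$, and the monitored sequence $(x^k)$ converges to a point $x^*$ of the set $\cR$ of optimal roads \cite{LM,BC}. We study
\begin{equation}
\dist(x^k,\cR),\qquad r_k=\|\bz^{k+1}-\bz^k\|,\qquad d_k=\|\bz^k-\bz^*\|.
\end{equation}

\subsection{Objective and outline of this paper}

In \cite{BKP}, the stadium norm is compared numerically with two polyhedral substitutes, the $\ell^1$ norm and the hexagonal stadium norm. No rates are given there. Our objective is to answer the following question:
\begin{center}
\emph{How much speed does DR lose when the area is measured exactly?}
\end{center}
With a polyhedral norm, convergence is always linear (see \cite{YH} and Remark~\ref{r:poly}). The next table gives our results for the stadium norm. Here
\begin{equation}
\sigma_m=\frac{1}{2^{m+1}-2},
\end{equation}
and each entry holds for every step size and every starting road.

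\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
Problems & $\dist(x^k,\cR)$ & $r_k$ & $d_k$ & Theorem\\
\hline
all & $O(k^{-1/2-\sigma_{n-2}})$ & $O(k^{-1-\sigma_{n-2}})$ & $O(k^{-\sigma_{n-2}})$ & \ref{t:upper}\\
\hline
resonant, depth $m\geq2$ & $\Theta(k^{-1/2-\sigma_m})$ & $\Theta(k^{-1-\sigma_m})$ & $\Theta(k^{-\sigma_m})$ & \ref{t:exact}\\
\hline
almost all prices $(\alpha_j)$ & linear & linear & linear & \ref{t:generic}
\end{tabular}
\end{center}

The middle row is the main result. The \emph{depth} measures how far the optimal road follows the ground from the nearest point where it leaves it. \emph{Resonance} is defined in Section~\ref{s:exact}. Roughly, it is automatic when spacings and prices are equal, $\beta=0$, and no constraint is active where the road follows the ground, other than those fixing its two ends. Depth $n-2$ occurs, so the first row is sharp. The cause is the shape of the dual stadium ball near its two corners.

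For general convex functions, Davis and Yin \cite{DY} proved $r_k=o(k^{-1/2})$. Linear convergence is known under nondegeneracy or strict complementarity (see Liang, Fadili and Peyr\'e \cite{LFP} and Ding, Lu and Yang \cite{DLY}). Without these assumptions, Borwein, Li and Tam \cite{BLT} obtain $d_k=O(k^{-\theta/(2-2\theta)})$ from an error bound of H\"older exponent $\theta<1$ for the DR operator. In the middle row necessarily $\theta\leq\sigma_m/(1+\sigma_m)$, so their theorem can give at most half of the true exponent. Bauschke, Dao, Noll and Phan \cite{BDNP} found exact rates for a line and an epigraph in the plane. Kang and Yang \cite{KY} construct regions of the state space in which splitting methods for conic programs stall for a long but finite time. Our lower bounds hold along the whole tail of the sequence, from every starting road, and they match the upper bounds.

Section~\ref{s:ball} treats the dual stadium ball. Upper bounds are proved in Section~\ref{s:upper} and exact rates in Section~\ref{s:exact}. Section~\ref{s:ex} contains examples and conclusions.

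\subsection{Notation}

Translating by $w$ and multiplying all prices by $\gamma$, we assume in the proofs that
\[
w=0\quad\text{and}\quad\gamma=1.
\]
We set $\kappa_j=\alpha_j\tau_j$ and $B_j=\kappa_jB_*$, where $B_*$ is the dual ball of $f$. For $\bu=(u_1,\ldots,u_9)\in X^9$, we let $\bu_{[j]}$ be $(u_1)_{[j]}$ if $j$ is odd and $(u_2)_{[j]}$ if $j$ is even. These pairs occupy disjoint coordinates of $X^9$. Normal cones are denoted by $N$, and $a^\pm=\max\{\pm a,0\}$.

We write $A\lesssim A'$ if $A\leq cA'$ for all large $k$. The constant $c$ and the threshold for $k$ may depend on the problem and the starting road, but on no other index. We use \emph{Hoffman's bound} \cite{Hoffman}: if finitely many polyhedra have a common point, then the distance to their intersection is at most a constant times the sum of the distances to them. For standard convex analysis, see \cite{BC,Rock}.

\section{The dual stadium ball}\label{s:ball}

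By \cite[Section~4]{BKP}, the norm dual to $f$ is $\frac12|v_1-v_2|+\frac1{\sqrt2}\|v\|$. With $\xi=v_1+v_2$ and $\zeta=v_1-v_2$, this gives
\begin{equation}\label{e:lens}
B_*=\{v\in\RR^2\mid\phi_+(v)\leq0,\ \phi_-(v)\leq0\},
\quad\text{where}\quad\phi_\pm(v)=\xi^2\pm4\zeta-4.
\end{equation}
Thus $B_*$ is bounded by two parabolic arcs, which meet at the \emph{corners} $\pm(1,1)$. In this section, $\kappa>0$ and $B=\kappa B_*$. Recall that $v\in\partial(\kappa f)(y)$ if and only if $v\in B$ and $y\in N_B(v)$.

\subsection{Curvature and corners}

\begin{lemma}[curvature]\label{l:curv}
There is $c>0$ such that the following hold for $v,v'\in B$ and $y\in N_B(v)$.
\begin{enumerate}
\item[\rm(i)] $\scal{y}{v-v'}\geq c\|y\|\|v-v'\|^2$.
\item[\rm(ii)] If $v'$ is fixed and $v$ is sufficiently close to $v'$, then $c\dist(y,N_B(v'))\leq\|y\|\|v-v'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\kappa=1$. On $B_*$ we have $|\xi|\leq2$, $-8\leq\phi_\pm\leq0$ and $\|\nabla\phi_\pm\|\leq8$. Write $y=\sum\mu_\phi\nabla\phi(v)$ with $\mu_\phi\geq0$, the sum being over those $\phi\in\{\phi_+,\phi_-\}$ that vanish at $v$. For such $\phi$,
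\begin{equation}\label{e:taylor}
\scal{\nabla\phi(v)}{v-v'}=|\phi(v')|+(\xi-\xi')^2.
\end{equation}
Moreover, $4|\zeta-\zeta'|\leq|\phi(v')|+4|\xi-\xi'|$, so $(\zeta-\zeta')^2\leq|\phi(v')|+2(\xi-\xi')^2$. Hence \eqref{e:taylor} is at least $\frac23\|v-v'\|^2$. Since $\|y\|\leq8\sum\mu_\phi$, this proves (i).

Using $0$ in place of $v'$ in \eqref{e:taylor} gives $4\sum\mu_\phi\leq\scal yv\leq\sqrt2\|y\|$. If $v$ is close to $v'$, then every $\phi$ in the sum vanishes at $v'$, so $\sum\mu_\phi\nabla\phi(v')\in N_B(v')$. Since $\nabla\phi_\pm$ are Lipschitz, (ii) follows.
\end{proof}

\begin{lemma}[corner coordinates]\label{l:corner}
Let $v=(\kappa-p,\kappa-q)\in B$ and $(a,b)\in N_B(v)$. Then:
\begin{enumerate}
\item[\rm(i)] $(p+q)^2\leq8\kappa\min\{p,q\}$. In particular, $p,q\geq0$, and $p=0$ if and only if $q=0$.
\item[\rm(ii)] If $p=q=0$, then $N_B(v)=\RR_+^2$.
\item[\rm(iii)] If $p+q\leq2\kappa$, then $\kappa a^-\leq p\,b^+$ and $\kappa b^-\leq q\,a^+$.
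\end{enumerate}
\end{lemma}
\begin{proof}
In these coordinates, \eqref{e:lens} reads $(p+q)^2\leq8\kappa p$ and $(p+q)^2\leq8\kappa q$, which is (i). With $\theta=(p+q)/(4\kappa)$, the outer normals to $B$ belonging to these two constraints are $(1-\theta,-\theta)$ and $(-\theta,1-\theta)$. This gives (ii), and (iii) when $\theta=0$.

If $0<\theta\leq\frac12$, then at most one constraint is active. If none is, then $a=b=0$. If the first one is, then $p\leq q$, $a\geq0$ and $b^-=\theta a/(1-\theta)\leq2\theta a\leq qa/\kappa$. The remaining case is symmetric.
\end{proof}

\subsection{An error bound}

The next lemma is a variant of the error bounds of Wang and Pang \cite{WP} and Sturm \cite{Sturm}. Its proof is the facial reduction argument of \cite{BW,Sturm}.

\begin{lemma}[one square root per tight ball]\label{l:eb}
Let $M$ be a set of segments, let $L=\{\bu\in X^9\mid\bu_{[j]}\in B_j\text{ for }j\in M\}$, and let $Q$ be a polyhedron that meets $L$. Call $j\in M$ \emph{tight} if no $\bu\in Q\cap L$ has $\bu_{[j]}\in\inte B_j$. If there are $m$ tight indices, then on each bounded subset of $L$ we have, for some $c$,
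\[
\dist(\bu,Q\cap L)\leq c\dist(\bu,Q)^{2^{-m}}.
\]
\end{lemma}
\begin{proof}
If $m=0$, averaging gives a point of $Q\cap\inte L$, and the claim is the bounded linear regularity of such a pair of sets (see \cite[Section~5]{BB}).

Let $m\geq1$ and fix $\bar\bu\in Q\cap L$. Since $Q\cap\inte L=\varnothing$, there is $\bv\neq0$ with $\bv\in N_L(\bar\bu)$ and $-\bv\in N_Q(\bar\bu)$. Choose $j\in M$ with $\bv_{[j]}\neq0$. By Lemma~\ref{l:curv}(i), there is $c'>0$ such that every $\bu\in L$ satisfies
\[
c'\|\bu_{[j]}-\bar\bu_{[j]}\|^2\leq\scal{\bv}{\bar\bu-\bu}\leq\scal{\bv}{\prox_Q\bu-\bu}\leq\|\bv\|\dist(\bu,Q).
\]
So $j$ is tight, and $Q\cap L$ does not change if we remove $j$ from $M$ and replace $Q$ by $Q'=\{\bu\in Q\mid\bu_{[j]}=\bar\bu_{[j]}\}$. By Hoffman's bound, $\dist(\bu,Q')\leq c''\dist(\bu,Q)^{1/2}$ on the given bounded set. The claim follows by induction.
\end{proof}

\section{Upper bounds for every road design problem}\label{s:upper}

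\subsection{The primal-dual form of the algorithm}

Let $\cU$ be the set of \emph{multipliers}, i.e., of all $\bu\in X^9$ with $\sum_iu_i=0$ and $u_i\in\partial f_i(x)$ for all $i$, where $x\in\cR$. This set does not depend on $x$. Both $\cR$ and $\cU$ are nonempty, because $f_1+f_2$ is finite and coercive and $f_3,\ldots,f_9$ are polyhedral. The map $T\colon\bz^k\mapsto\bz^{k+1}$ is firmly nonexpansive, and $\Fix T=\{(x-u_i)_i\mid x\in\cR,\ \bu\in\cU\}$. We write $\bz^*=(x^*-u_i^*)_i$.

Set $u_i^k=2x^k-z_i^k-y_i^k\in\partial f_i(y_i^k)$ and $\tilde x^k=2x^k-x^{k-1}$, with the conventions $\bu^{-1}=0$ and $x^{-1}=z$. Then \eqref{e:DR} gives, for all $k\geq0$,
\begin{equation}\label{e:pd}
z_i^{k+1}=x^k-u_i^k,\qquad\sum_iu_i^k=9(x^k-x^{k+1}),\qquad y_i^k+u_i^k-u_i^{k-1}=\tilde x^k.
\end{equation}
The sequences $(r_k)$ and $(d_k)$ decrease to $0$. By nonexpansiveness, $\|x^k-x^*\|$, $\|y_i^k-x^*\|$ and $\|\bu^k-\bu^*\|$ are at most $d_k$, while $\|x^{k+1}-x^k\|$ and $\|y_i^k-x^k\|$ are at most $r_k$. Now set
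\[
g_k=\sum_i\scal{y_i^k-x^*}{u_i^k-u_i^*}\geq0,\qquad e_k=\sqrt{r_k^2+g_k},\qquad s_k=r_k+\dist(x^k,\cR).
\]
Since $\sum_iu_i^*=0$ and $\sum_i(x^k-y_i^k-u_i^k)=0$, we have $g_k=\scal{\bz^k-\bz^{k+1}}{\bz^{k+1}-\bz^*}$. Therefore
\begin{equation}\label{e:energy}
e_k^2\leq r_kd_k\quad\text{and}\quad e_k^2\leq d_k^2-d_{k+1}^2.
\end{equation}
Fej\'er monotonicity gives $d_{k+1}\leq2\dist(\bz^{k+1},\Fix T)$. With \eqref{e:pd} and $d_k\leq r_k+d_{k+1}$, we get
\begin{equation}\label{e:fejer}
d_k\lesssim s_k+\dist(\bu^k,\cU).
\end{equation}
Finally, the subdifferential of a polyhedral function at a point contains those at all nearby points. Applied to $f_i$ and $f_i^*$, this yields
\begin{equation}\label{e:ident}
u_i^k\in\partial f_i(x^*)\quad\text{and}\quad y_i^k\in\partial f_i^*(u_i^*)\qquad\text{for $i\geq3$ and large $k$.}
\end{equation}

\begin{definition}[critical segments]
Segment $j$ of an optimal road $x$ is \emph{at grade} if $x_{[j]}=w_{[j]}$. It is \emph{critical} if, in addition, no $\bu\in\cU$ has $\bu_{[j]}\in\inte B_j$. Unless stated otherwise, these terms refer to $x^*$.
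\end{definition}

\subsection{The error of the road and the length of the steps}

The first estimate combines curvature with polyhedrality, as in proofs of quadratic growth (compare \cite{DL}).

\begin{lemma}[primal error]\label{l:primal}
We have $s_k\lesssim e_k$. If segment $j$ is not at grade, then $\|\bu^k_{[j]}-\bu^*_{[j]}\|\lesssim s_k$.
\end{lemma}
\begin{proof}
Each segment, and each index $i\geq3$, contributes a nonnegative term to $g_k$. So Lemma~\ref{l:curv}(i) gives $\|\by^k_{[j]}\|\|\bu^k_{[j]}-\bu^*_{[j]}\|^2\lesssim g_k$ for all $j$. By Lemma~\ref{l:curv}(ii), $\dist(\by^k_{[j]},N_{B_j}(\bu^*_{[j]}))^2\lesssim g_k$. Together with \eqref{e:ident}, this shows that $\dist(x^k,\partial f_i^*(u_i^*))\lesssim e_k$ for all $i$. The nine sets $\partial f_i^*(u_i^*)$ are polyhedra, because closed convex cones in the plane are polyhedral. Their intersection is $\cR$. Hoffman's bound proves the first claim.

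Let $\hat x^k=\prox_\cR x^k$. Then $\hat x^k_{[j]}\in N_{B_j}(\bu^*_{[j]})$, and $\hat x^k_{[j]}\to x^*_{[j]}\neq0$ if $j$ is not at grade. Lemma~\ref{l:curv}(i) gives $\|\bu^k_{[j]}-\bu^*_{[j]}\|^2\lesssim\scal{\by^k_{[j]}-\hat x^k_{[j]}}{\bu^k_{[j]}-\bu^*_{[j]}}$, and the second claim follows.
\end{proof}

\begin{lemma}[step length]\label{l:step}
Uniformly in $K\geq1$, we have $r_{k+K}\lesssim d_k/K$ and $s_{k+K}\lesssim d_k/\sqrt K$.
\end{lemma}
\begin{proof}
All sums over $l$ run over $l\geq k$.

\emph{Step 1:} $\sum_l\|x^{l+1}-x^l\|^2\lesssim r_kd_k$.

Let $Y$ be the span of $\cR-x^*$, and fix a basis of $Y$ in $\cR-x^*$. If $v$ is a basis vector, then $u_i^*\in\partial f_i(x^*+v)$. Monotonicity and \eqref{e:pd} give $9\scal{v}{x^l-x^{l+1}}\leq g_l$. Hence
\[
\sum_l|\scal{v}{x^l-x^{l+1}}|\leq\tfrac29\sum_lg_l+|\scal{v}{x^k-x^*}|\lesssim d_k,
\]
and so $\sum_l\|\prox_Y(x^{l+1}-x^l)\|^2\lesssim r_kd_k$.

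Next, let $h^l=\prox_{Y^\perp}(x^l-x^*)$. Then $\|h^l\|\leq s_l$, so $\sum_l\|h^l\|^2\lesssim d_k^2$ by Lemma~\ref{l:primal} and \eqref{e:energy}. Firm nonexpansiveness of $T$ gives $\|h^{l+2}-2h^{l+1}+h^l\|^2\leq r_l^2-r_{l+1}^2$. By summation by parts and the Cauchy--Schwarz inequality,
\[
\sum_l\|h^{l+1}-h^l\|^2=-\scal{h^k}{h^{k+1}-h^k}-\sum_l\scal{h^{l+1}}{h^{l+2}-2h^{l+1}+h^l}\lesssim r_kd_k.
\]

\emph{Step 2:} $\sum_lr_l^2\lesssim r_kd_k$.

Set $U^l=\sum_iu_i^l$ and $G_l=\sum_i\big(f_i^*(u_i^l)-f_i^*(u_i^*)-\scal{x^*}{u_i^l-u_i^*}\big)$. The subgradient inequality gives $0\leq G_l\leq g_l$ and, with \eqref{e:pd},
\[
G_l-G_{l+1}\geq\sum_i\scal{y_i^{l+1}-x^*}{u_i^l-u_i^{l+1}}
=\|\bu^{l+1}-\bu^l\|^2+\scal{\tilde x^{l+1}-x^*}{U^l-U^{l+1}}.
\]
Summing by parts, we obtain
\[
\sum_l\|\bu^{l+1}-\bu^l\|^2\leq g_k-\scal{\tilde x^{k+1}-x^*}{U^k}-\sum_l\scal{\tilde x^{l+2}-\tilde x^{l+1}}{U^{l+1}}.
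\]
Since $U^l=9(x^l-x^{l+1})$, the right side is $\lesssim r_kd_k$ by \eqref{e:energy} and Step~1. Now use $z_i^{l+1}=x^l-u_i^l$ and $r_k^2\leq r_kd_k$.

\emph{Step 3.} Put $A_K=Kr_{k+K}$. Step~2 at the index $k+K$ gives $A_{2K}^2\leq cA_Kd_k$, with a constant $c\geq1$. Since $A_1\leq d_k$, induction yields $A_K\leq cd_k$ when $K$ is a power of $2$. The first claim follows because $(r_k)$ decreases. The second follows from $s_{k+K}^2\lesssim e_{k+K}^2\leq r_{k+K}d_k$.
\end{proof}

\subsection{Rates of convergence}

\begin{proposition}[from error bounds to rates]\label{p:rates}
Suppose that $d_k\lesssim s_k^{2^{-m}}$ for an integer $m\geq0$. If $m=0$, then $d_k\to0$ linearly. If $m\geq1$, then
\begin{equation}\label{e:upper}
\dist(x^k,\cR)\lesssim k^{-1/2-\sigma_m},\qquad r_k\lesssim k^{-1-\sigma_m},\qquad d_k\lesssim k^{-\sigma_m}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu=2^{m+1}$. By Lemma~\ref{l:primal} and \eqref{e:energy}, there is $c>0$ with $d_{k+1}^2\leq d_k^2-cd_k^\nu$ for large $k$. If $\nu=2$, this is linear convergence. If $\nu\geq4$, it gives $d_{k+1}^{2-\nu}\geq d_k^{2-\nu}+c$ as long as $d_{k+1}>0$, so $d_k\lesssim k^{-\sigma_m}$. For the other two bounds, apply Lemma~\ref{l:step} with $K\in\{k,k+1\}$.
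\end{proof}

\begin{theorem}[upper bounds]\label{t:upper}
Let $m$ be the number of critical segments of $x^*$. Then $m\leq n-2$. If $m=0$, then DR converges linearly, and otherwise \eqref{e:upper} holds.
\end{theorem}
\begin{proof}
If all $n-1$ segments are at grade, then $x^*=w$ and $0\in\cU$, so $m=0$. Hence $m\leq n-2$ in every case.

Let $M$ be the set of segments at grade. Let $Q$ be the polyhedron of all $\bu$ such that $\sum_iu_i=0$, that $u_i\in\partial f_i(x^*)$ for $i\geq3$, and that $(u_1,u_2)$ agrees with $(u_1^*,u_2^*)$ outside the pairs $\bu_{[j]}$, $j\in M$. With $L$ as in Lemma~\ref{l:eb}, we have $\cU=Q\cap L$ and $\bu^k\in L$. By \eqref{e:pd}, \eqref{e:ident}, Lemma~\ref{l:primal} and Hoffman's bound, $\dist(\bu^k,Q)\lesssim s_k$. Lemma~\ref{l:eb} and \eqref{e:fejer} give $d_k\lesssim s_k^{2^{-m}}$, so Proposition~\ref{p:rates} applies.
\end{proof}

\begin{remark}[polyhedral norms]\label{r:poly}
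If $f$ is replaced by a polyhedral norm, then \eqref{e:ident} holds for all $i$. Hoffman's bound and \eqref{e:fejer} give $d_k\lesssim e_k$, and \eqref{e:energy} yields the known linear convergence.
\end{remark}

Strict complementarity is generic in conic programming \cite{PT}. For road design, it is enough to perturb the prices.

\begin{theorem}[generic prices]\label{t:generic}
Fix all data of \eqref{e:prob} except $\alpha=(\alpha_1,\ldots,\alpha_{n-1})$. For almost every $\alpha$, DR converges linearly for every step size and every starting road.
\end{theorem}
\begin{proof}
Let $E_j$ be the set of $\alpha$ for which segment $j$ is critical for some optimal road. It does not depend on $\gamma$. It is semialgebraic by the Tarski--Seidenberg theorem, hence measurable.

Let $\alpha\in E_j$, let $x$ be an optimal road with segment $j$ at grade, and let $\bu\in\cU$. If $\alpha_j$ is increased, then $(x,\bu)$ still satisfies the optimality conditions, and $\bu_{[j]}$ is interior to the enlarged ball $B_j$. So the new price vector is not in $E_j$. Thus $E_j$ meets each line parallel to the $j$th axis at most once, and it is a null set by Fubini's theorem. Outside $\bigcup_jE_j$, Theorem~\ref{t:upper} applies with $m=0$.
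\end{proof}

\section{The exact rate for resonant roads}\label{s:exact}

\subsection{Stretches, depth, and resonance}

Suppose that $x^*\neq w$. A \emph{stretch} is a maximal run of consecutive segments at grade. Let $\Omega$ be the set of stations that lie on a stretch. A station in $\Omega$ is a \emph{departure point} if it also lies on a segment that is not at grade. Every stretch has one or two departure points. The \emph{depth} of a station in $\Omega$ is the number of segments between it and the nearest departure point of its stretch. The \emph{depth of $x^*$} is the largest depth of a station (zero if $\Omega=\varnothing$). Stations other than $1$ and $n$ are called \emph{inner}.

\begin{definition}[resonant road]\label{d:res}
The optimal road $x^*\neq w$ is \emph{resonant} if the following hold, where $\lambda=\beta\sgn S(x^*)$.
\begin{enumerate}
\item[\rm(R1)] No slope or curvature inequality that is active at $x^*$ involves a station in $\Omega$, and $\Omega\cap J=\Omega\cap\{1,n\}$.
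\item[\rm(R2)] Either $\beta=0$ or $S(x^*)\neq0$. Moreover, the segments with a station in $\Omega$ can be given signs $\epsilon_j=\pm1$ such that $\epsilon_j$ is the sign of $x^*-w$ on each of them that is not at grade, and every inner station $j\in\Omega$ satisfies
\begin{equation}\label{e:res}
\epsilon_{j-1}=-\epsilon_j\quad\text{and}\quad\tau_{j-1}(\alpha_{j-1}+\epsilon_{j-1}\lambda)=\tau_j(\alpha_j+\epsilon_j\lambda).
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}[multipliers lie at corners]\label{l:res}
Suppose that $x^*\neq w$ satisfies {\rm(R1)}.
\begin{enumerate}
\item[\rm(i)] If {\rm(R2)} holds, then $\bu_{[j]}=\epsilon_j\kappa_j(1,1)$ for all $\bu\in\cU$ and all segments $j$ with a station in $\Omega$.
\item[\rm(ii)] If the stations are equally spaced, the prices $\alpha_j$ are equal, and $\beta=0$, then {\rm(R2)} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
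(i): Write $\bu_{[j]}=\epsilon_j(\kappa_j-p_j,\kappa_j-q_j)$. If $j$ is not at grade, then $p_j=q_j=0$, because $\nabla f(1,0)=\nabla f(0,1)=(1,1)$. At an inner station $j\in\Omega$, the vectors $u_4,\ldots,u_9$ vanish by (R1), and $u_3=\lambda\eta$. By \eqref{e:res}, coordinate $j$ of $\sum_iu_i=0$ therefore reads $q_{j-1}=p_j$. Lemma~\ref{l:corner}(i) now propagates the zeros from a departure point along its stretch.

(ii): Let $\bu\in\cU$, and let $\kappa$ be the common value of the $\kappa_j$. On a segment that adjoins a stretch, $\bu_{[j]}$ is the corner $\pm\kappa(1,1)$ with the sign of $x^*-w$. At an inner station in $\Omega$, the entries of $u_1$ and $u_2$ add up to zero. So if one of its two segments carries a corner, then by Lemma~\ref{l:corner}(i) the other carries the opposite corner. The signs of these corners satisfy (R2).
\end{proof}

For the rest of this section, $x^*$ is resonant, $m$ is its depth, and $\nu=2^{m+1}$.

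\subsection{The slacks}

For each segment $j$ with a station in $\Omega$, write
\[
\bu^k_{[j]}=\epsilon_j(\kappa_j-p_j^k,\kappa_j-q_j^k)\quad\text{and}\quad\by^k_{[j]}=\epsilon_j(a_j^k,b_j^k).
\]
We call $p_j^k$ and $q_j^k$ the \emph{slacks} of segment $j$ at the stations $j$ and $j+1$. They are nonnegative and tend to $0$, so Lemma~\ref{l:corner}(iii) applies for large $k$.

At the ends of the road, the interpolation constraint takes the place of the missing segment. If $n\in\Omega$, we set $\epsilon_n=-\epsilon_{n-1}$, $a_n^k=0$ and $p_n^k=-\epsilon_n(u_4^k-u_4^*)_n$. If $1\in\Omega$, we set $\epsilon_0=-\epsilon_1$, $b_0^k=0$ and $q_0^k=-\epsilon_0(u_4^k-u_4^*)_1$. The numbers $p_n^k$ and $q_0^k$ may be negative, and we do not count them as slacks.

For $j\in\Omega$, let $\chi_j^k=\epsilon_jx_j^k$ and $\pi_j^k=q_{j-1}^k+p_j^k$. The last identity in \eqref{e:pd} gives, for \emph{all} $k\geq0$,
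\begin{equation}\label{e:node1}
a_j^k-(p_j^k-p_j^{k-1})=2\chi_j^k-\chi_j^{k-1}=(q_{j-1}^k-q_{j-1}^{k-1})-b_{j-1}^k.
\end{equation}
In particular, we obtain an identity in which the monitored road does not appear:
\begin{equation}\label{e:key}
\boxed{\;\pi_j^k-\pi_j^{k-1}=b_{j-1}^k+a_j^k.\;}
\end{equation}
For large $k$, the second identity in \eqref{e:pd}, together with \eqref{e:ident}, (R1) and (R2), gives
\begin{equation}\label{e:node2}
9(\chi_j^k-\chi_j^{k+1})=q_{j-1}^k-p_j^k.
\end{equation}

Let $\Sigma_k$ be the sum of the slacks at the stations of depth $m$.

\begin{lemma}[a chain of square roots]\label{l:chain}
If $j\in\Omega$ has depth $i$, then $|q_{j-1}^k|+|p_j^k|\lesssim s_k^{2^{-i}}$. Moreover, $d_k\lesssim s_k^{2^{-m}}$. If $m\geq1$, then $d_k\lesssim\Sigma_k+s_k^{4/\nu}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:primal}, the slacks of a segment that is not at grade are $\lesssim s_k$. By \eqref{e:node2}, $|q_{j-1}^k-p_j^k|\lesssim s_k$. By Lemma~\ref{l:corner}(i), each slack of a segment is at most a constant times the square root of the other. The first claim follows by induction on $i$.

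By Lemma~\ref{l:res}(i) and the differentiability of $f$ away from the origin, every $\bu\in\cU$ has $(u_1,u_2)=(u_1^*,u_2^*)$. So $\cU$ is the polyhedron defined by this equation, by $\sum_iu_i=0$, and by $u_i\in\partial f_i(x^*)$ for $i\geq3$. Hoffman's bound, \eqref{e:fejer}, \eqref{e:ident} and Lemma~\ref{l:primal} show that $d_k$ is at most a constant times the sum of $s_k$ and all slacks. This gives the other two claims, since $2^{-(m-1)}=4/\nu$.
\end{proof}

\subsection{The deepest slacks do not vanish}

From now on we assume that some inner station has positive depth. This is automatic if $m\geq2$. Set
\[
H_k=\sum_{j\text{ of depth }m}\ \sup_{l\geq k}\pi_j^l.
\]
Each supremum is nonnegative, because $\pi_j^l\to0$. The sequence $(H_k)$ is nonincreasing, and $H_k\lesssim d_k$.

\begin{lemma}[control of the deepest slacks]\label{l:end}
We have $\Sigma_k\lesssim H_{k-1}$.
\end{lemma}
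\begin{proof}
At an inner station $j$, the two slacks add up to $\pi_j^k$. By symmetry, it remains to treat station $n$. Abbreviate $p^k=p_n^k$, $q^k=q_{n-1}^k$ and $b^k=b_{n-1}^k$. From \eqref{e:node1} and \eqref{e:node2},
\[
9(p^{k+1}-2p^k+p^{k-1})=2(q^k-p^k)-(q^{k-1}-p^{k-1}).
\]
Eliminating $q^{k-1}$ by \eqref{e:key}, we find for large $k$ that
\begin{equation}\label{e:osc}
9p^{k+1}-15p^k+7p^{k-1}=q^k+b^k\geq q^k/2.
\end{equation}
The inequality follows from Lemma~\ref{l:corner}(iii) and $a_{n-1}^k\to0$.

Let $H=\sup_{l\geq k-1}\pi_n^l$ and $F_i=H-p^{k-1+i}\geq0$ for $i\geq0$. Then \eqref{e:osc} becomes
\begin{equation}\label{e:osc2}
7F_i-15F_{i+1}+9F_{i+2}\leq H-q^{k+i}/2.
\end{equation}
Define $\omega_{-1}=0$, $\omega_0=1$ and $7\omega_i=15\omega_{i-1}-9\omega_{i-2}$. Since $15^2<4\cdot7\cdot9$, this sequence oscillates, so there is a least $I\geq0$ with $\omega_{I+1}\leq0$. Multiply \eqref{e:osc2} by $\omega_i>0$ and sum over $0\leq i\leq I$. This gives
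\[
0\leq7F_0-7\omega_{I+1}F_{I+1}+9\omega_IF_{I+2}\leq(\omega_0+\cdots+\omega_I)H-q^k/2.
\]
Hence $q^k\lesssim H$.
\end{proof}

\begin{lemma}[positivity]\label{l:pos}
We have $H_k>0$ for all $k$.
\end{lemma}
\begin{proof}
First, let $j\in\Omega$ be an inner station. We claim that $\pi_j^k>0$ for all $k$. If $\pi_j^k=0$ and $k\geq0$, then Lemma~\ref{l:corner}(i),(ii) gives $b_{j-1}^k\geq0$ and $a_j^k\geq0$. So $\pi_j^{k-1}=0$ by \eqref{e:key}. Repeating this, we contradict $\pi_j^{-1}=\kappa_{j-1}+\kappa_j$.

Now suppose that $H_k=0$ for some $k$. By Lemma~\ref{l:end}, $\Sigma_k=0$ for all large $k$. Hence no inner station has depth $m$, and so $m\geq2$. By symmetry, we may assume that station $n$ has depth $m$. Then $n-2\in\Omega$, so $a_{n-2}^k\to0$. For large $k$ we have $p_{n-1}^k=q_{n-1}^k=0$, and thus $a^k:=a_{n-1}^k\geq0$. Put $\pi^k:=\pi_{n-1}^k=q_{n-2}^k>0$. By \eqref{e:key} and Lemma~\ref{l:corner}(iii),
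\begin{equation}\label{e:grow}
(1+o(1))\pi^k\geq\pi^{k-1}+a^k.
\end{equation}
In particular, $\liminf\pi^k/\pi^{k-1}\geq1$. On the other hand, \eqref{e:node2} gives $9\chi_{n-1}^k=\sum_{l\geq k}\pi^l$, and then \eqref{e:node1} gives
\[
9a^k=\sum_{l\geq k}\pi^l-\pi^{k-1}.
\]
It follows that $a^k/\pi^{k-1}\to\infty$. By \eqref{e:grow}, $\pi^k/\pi^{k-1}\to\infty$, which contradicts $\pi^k\to0$.
\end{proof}

\subsection{The deepest slacks decay slowly}

By \eqref{e:key}, only negative values of $b_{j-1}^k$ and $a_j^k$ can reduce $\pi_j^k$. By Lemma~\ref{l:corner}(iii), these are small multiples of positive values at the neighbouring stations. We now multiply these small factors along a stretch.

\begin{lemma}[half-life]\label{l:half}
There is $\delta>0$ such that $H_{k+K}\geq H_k/2$ whenever $k$ is large and $Kd_k^{\nu-2}\leq\delta$.
\end{lemma}
\begin{proof}
For $0\leq i\leq m$, set
\[
\varphi_i^l=\sum_{j\text{ of depth }i}\big((b_{j-1}^l)^++(a_j^l)^+\big),
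\quad\text{and let}\quad\psi_l=\varphi_{m-1}^l+\varphi_m^l.
\]
The neighbours of a station of depth $m$ have depth $m-1$ or $m$. So \eqref{e:key}, Lemma~\ref{l:corner}(iii) and Lemma~\ref{l:end} give, for large $l$,
\begin{equation}\label{e:Hdrop}
H_{l-1}-H_l\leq\sum_{j\text{ of depth }m}(\pi_j^{l-1}-\pi_j^l)^+\lesssim\Sigma_l\psi_l\lesssim H_{l-1}\psi_l.
\end{equation}

Let $K\geq1$ be arbitrary, and put $\rho=d_k/\sqrt K$ and $V_i=\sum_{l=k+K+1}^{k+2K}\varphi_i^l$. If $j$ has depth $i$ and $l\geq k+K$, then $|q_{j-1}^l|+|p_j^l|\lesssim\rho^{2^{-i}}$ by Lemmas~\ref{l:step} and~\ref{l:chain}. We rewrite \eqref{e:key} as
\[
(b_{j-1}^l)^++(a_j^l)^+=\pi_j^l-\pi_j^{l-1}+(b_{j-1}^l)^-+(a_j^l)^-
\]
and sum over $l$. The differences telescope. By Lemma~\ref{l:corner}(iii), $(b_{j-1}^l)^-\lesssim q_{j-1}^l(a_{j-1}^l)^+$ if $j>1$, and $(a_j^l)^-\lesssim p_j^l(b_j^l)^+$ if $j<n$; otherwise these terms vanish. The positive parts on the right belong to the stations $j-1$ and $j+1$. Such a neighbour lies outside the stretch only if $i=0$, and then we use the boundedness of $(\by^l)$. With $V_{-1}=K$ and $V_{m+1}=0$, we obtain
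\[
V_i\lesssim\rho^{2^{-i}}(1+V_{i-1}+V_i+V_{i+1})\qquad(0\leq i\leq m).
\]
Since $\rho\leq d_k$ is small, downward induction from $i=m$ gives $V_i\lesssim\rho^{2^{-i}}(1+V_{i-1})$. Upward induction from $i=0$ then gives $V_i\lesssim\rho^{2^{-i}}+K\rho^{2-2^{-i}}$. Consequently,
\[
\sum_{l=k+K+1}^{k+2K}\psi_l=V_{m-1}+V_m\lesssim\rho^{2/\nu}+K\rho^{2-4/\nu}=d_k^{2/\nu}K^{-1/\nu}+(Kd_k^{\nu-2})^{2/\nu}.
\]
We add these estimates over the powers of $2$ up to $K$, and we note that $\psi_{k+1}\lesssim d_k$. Both resulting sums are geometric, so \eqref{e:Hdrop} yields
\[
H_k-H_{k+K}\lesssim H_k\sum_{l=k+1}^{k+K}\psi_l\lesssim H_k\big(d_k^{2/\nu}+(Kd_k^{\nu-2})^{2/\nu}\big).
\]
The claim follows for sufficiently small $\delta$.
\end{proof}

\subsection{The exact rate}

We can now prove the main result.

\begin{theorem}[exact rate for resonant roads]\label{t:exact}
Let the step size and the starting road be arbitrary, and suppose that the limit $x^*$ is resonant of depth $m$. If $m=0$, then DR converges linearly. If $m\geq1$, then \eqref{e:upper} holds. If some inner station has positive depth, in particular if $m\geq2$, then
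\begin{equation}\label{e:exact}
\boxed{\;\dist(x^k,\cR)=\Theta\big(k^{-1/2-\sigma_m}\big),\qquad r_k=\Theta\big(k^{-1-\sigma_m}\big),\qquad d_k=\Theta\big(k^{-\sigma_m}\big).\;}
\end{equation}
\end{theorem}
\begin{proof}
All upper bounds follow from Lemma~\ref{l:chain} and Proposition~\ref{p:rates}. We turn to the lower bounds. Since $0<H_k\lesssim d_k$, we have $d_k>0$. Take $k_0$ large, and define
\[
D_i=d_{k_i},\qquad K_i=\lfloor\delta D_i^{2-\nu}\rfloor\geq1,\qquad k_{i+1}=k_i+K_i.
\]
Lemma~\ref{l:step} gives $s_{k_{i+1}}^2\lesssim D_i^2/K_i\lesssim D_i^\nu$. So Lemmas~\ref{l:chain}, \ref{l:end} and~\ref{l:half} provide a constant $c$ such that
\[
D_{i+1}\leq c\,(H_{k_i}+D_i^2)\quad\text{and}\quad H_{k_{i+1}}\geq H_{k_i}/2.
\]
The ratios $R_i=D_i/H_{k_i}$ therefore satisfy $R_{i+1}\leq2c(1+D_iR_i)$. They are bounded, because $D_i\to0$. Hence
\[
D_i\lesssim H_{k_i}\leq2H_{k_{i+1}}\lesssim D_{i+1}.
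\]
If $k_{i+1}\leq k\leq k_{i+2}$, then $d_k\geq D_{i+2}\gtrsim D_i$ and $k\geq K_i\gtrsim D_i^{2-\nu}$. Thus $d_k\gtrsim k^{-1/(\nu-2)}=k^{-\sigma_m}$.

Finally, Lemma~\ref{l:chain}, Lemma~\ref{l:primal} and \eqref{e:energy} give $d_k^\nu\lesssim s_k^2\lesssim r_kd_k$. Since $\nu\sigma_m=1+2\sigma_m$, we obtain $r_k\gtrsim k^{-1-\sigma_m}$ and $s_k\gtrsim k^{-1/2-\sigma_m}$. The upper bound for $r_k$ shows that $r_k=o(s_k)$. So $\dist(x^k,\cR)=s_k-r_k\gtrsim k^{-1/2-\sigma_m}$.
\end{proof}

\section{Examples and consequences}\label{s:ex}

\subsection{Two resonant roads}

In both examples the optimal road is unique, so \eqref{e:exact} holds for every step size and every starting road. The ground profile need not be flat.

\begin{example}[a ramp attains the worst case]\label{ex:ramp}
Let $n\geq4$, let all prices equal $\alpha$, and let $0\leq\beta<\alpha$. Put $\epsilon_j=(-1)^{j-1}$, and choose the stations so that $\tau_j(\alpha+\epsilon_j\beta)$ does not depend on $j$. For $\beta=0$, this means equal spacing. For the values $\alpha=4$ and $\beta=1$ used in \cite{BKP}, the spacings may be $30,50,30,50,\ldots$ meters.

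Let $x^*=w+(\Delta,0,\ldots,0)$ with $\Delta>0$. Let $C_1$ prescribe $x_1=x_1^*$ and $x_n=x_n^*$, and suppose that $x^*$ satisfies all slope and curvature inequalities strictly. So the road starts above the ground and must end on it.

Set $\bu_{[j]}=\epsilon_j\kappa_j(1,1)$, $u_3=\beta\eta$ and $u_5=\cdots=u_9=0$, and let the remaining entries of $u_1$ and $u_2$ be zero. Then $u_4=-(u_1+u_2+u_3)$ vanishes at the inner stations. Hence $x^*$ is optimal and $\bu\in\cU$. By Lemma~\ref{l:corner}(ii), every optimal road $x$ satisfies $\epsilon_j(x-w)_{[j]}\in\RR_+^2$ for all $j$, so $x=x^*$. (For $\beta=0$, the optimality of $x^*$ is known from best $L^1$ approximation by finite elements; see \cite[Theorem~1.1]{HRZ}.)

The road $x^*$ is resonant of depth $n-2$. Therefore
\begin{equation}
\|x^k-x^*\|=\Theta\big(k^{-1/2-1/(2^{n-1}-2)}\big),
\end{equation}
and none of the three exponents in the first row of our table can be improved. The $\ell^1$ norm and the hexagonal stadium norm majorize $f$ and agree with it on $\RR_+^2$ \cite[Section~3]{BKP}. So both lead to the same unique optimal road, and with either of them DR converges to it linearly.
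\end{example}

\begin{example}[one steep segment]\label{ex:cliff}
Let spacings and prices be equal, so that all $\kappa_j$ equal $\kappa$, and let $\beta=0$. Let $C_1$ prescribe $x_1=w_1$ and $x_n=w_n$. Suppose that on a segment $s$, where $4\leq s\leq n-3$, the ground rises by $2\Delta>0$ more than the slope constraint permits. Obtain $x^*$ from $w$ by raising station $s$ and lowering station $s+1$, each by $\Delta$. Assume that $x^*$ satisfies all other inequalities strictly. These conditions describe an open set of ground profiles.

Set $\bu_{[s]}=\kappa\nabla f(1,-1)=\kappa(\frac12,-\frac12)$, $\bu_{[s-1]}=\kappa(1,1)$ and $\bu_{[s+1]}=-\kappa(1,1)$, and let the corners alternate from there towards both ends. At the inner stations, $u_1+u_2$ vanishes except for the entries $\frac32\kappa$ at $s$ and $-\frac32\kappa$ at $s+1$. An outer normal of the active slope constraint cancels these, and $u_4$ cancels the entries at $1$ and $n$. So $x^*$ is optimal.

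As in Example~\ref{ex:ramp}, every optimal road $x$ agrees with $w$ outside $\{s,s+1\}$. Moreover, $(x-w)_{[s]}$ is a multiple of $(1,-1)$, and the slope constraint is active at $x$. Hence $x=x^*$. By Lemma~\ref{l:res}(ii), $x^*$ is resonant, and \eqref{e:exact} holds with $m=\max\{s-2,\,n-s-2\}$.
\end{example}

\subsection{The stopping criterion}

In \cite{BKP}, the iteration ends when
\[
\mathrm{tol}_k=\max\Big\{\|x^k-x^{k-1}\|_\infty,\ \max_{1\leq i\leq6}\|x^k-\prox_{C_i}x^k\|_\infty\Big\}
\]
falls below a tolerance. Since $y_{i+3}^k\in C_i$, we have $\mathrm{tol}_k\leq r_{k-1}$. Whenever \eqref{e:exact} holds, it follows that
\begin{equation}
\dist(x^k,\cR)\gtrsim\mathrm{tol}_k^{\,2^m/(2^{m+1}-1)}.
\end{equation}
For large depth, the road thus has asymptotically at most about half as many correct digits as the test suggests.

\subsection{Conclusion}

Our findings are as follows:
\begin{itemize}
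\item With the exact area, the monitored road always approaches the optimal set faster than $k^{-1/2}$. No exponent larger than $1/2$ works for all numbers of stations.
\item Slow convergence occurs on ordinary problems with equally spaced stations, and neither the step size nor the starting road can change its order.
\item Linear convergence can be recovered by using a polyhedral norm, or by keeping the exact area and making an arbitrarily small generic change in the prices.
\end{itemize}
These results are asymptotic, and we have not estimated the constants. When constraints other than the end conditions are active along a stretch, or when only the stations $1$ and $n$ have positive depth, we prove upper bounds only.

\end{document}
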